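\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}

\newcommand{\bL}{\mathbf{L}}
\newcommand{\tL}{\widetilde{\mathbf{L}}}
\newcommand{\DL}{\Delta\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tu}{\widetilde{\mathbf{u}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Ep}{\mathcal{E}_p}
\newcommand{\dLam}{\delta\mathbf{\Lambda}^{(m)}}
\newcommand{\Dist}{\mathbb{D}_{\mathbf{H}}(\mathbf{L},\widetilde{\mathbf{L}};\mathbf{x})}

\title{Stability of Graph Convolutional Neural Networks\\ without small perturbation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Testa, Battiloro, Sardellitti and Barbarossa on how much the output of a Graph Convolutional Neural Network (GCN) layer changes when edges are inserted or deleted, deterministically or at random. The bounds were derived from first-order approximations of the Laplacian eigenpairs. Our proof uses no perturbation theory, only the spectral theorem and the triangle and Cauchy--Schwarz inequalities. It shows that the bounds hold with no remainder term, for any number of perturbed edges and any eigenvalue multiplicities. It also replaces the factor $N$, the number of nodes, in their eigenvector term by $1$. Finally, we show that neither coefficient of the resulting bound can be lowered.
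\end{abstract}

\section{Introduction}

Graph Convolutional Neural Networks learn from data on a network by alternating graph filters and pointwise nonlinearities. The graph on which a trained model runs is often not quite the nominal one, because links fail, appear, or are wrongly estimated. It is therefore important to know how far a change in the edge set can move the output. Testa, Battiloro, Sardellitti and Barbarossa \cite{testa} answered this question for a single layer. Their bound charges each perturbed edge an eigenvalue term and an eigenvector term, both computed from the nominal Laplacian. This paper gives an elementary proof of that result.

\medskip
\noindent\textbf{Related works.} The work in \cite{gama} bounds the response of Lipschitz filters and GCNs to a perturbation of the shift operator, up to a quadratic remainder. In \cite{kenlay}, filter stability is expressed through structural properties of the edited edges. Random edge errors are treated in \cite{gao,wang}, and random input signals in \cite{zhang}. The only derivation of the bounds of \cite{testa} known to us is the original one. It rests on the first-order formulas of \cite{ceci}, which presuppose distinct eigenvalues and few perturbed edges. Its details are in a supplement that was not available to us, so our comparison relies on the account in the main text of \cite{testa}.

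Our method is closest to a different line of work. Kittaneh \cite{kittaneh} proved that $\|f(A)X-Xf(B)\|_F\le k\|AX-XB\|_F$ for normal operators $A,B$, any $X$, and any $f$ that is $k$-Lipschitz on the union of their spectra. Koke \cite[Sec.~4]{koke} used this inequality to bound the output change of a GCN by the Frobenius norm of the perturbation. Levie et al.\ \cite{levie} compared filters on two graphs one Fourier mode at a time. The first step of our proof is this known one-mode estimate, which is also a rank-one case of Kittaneh's inequality. We prove it in a single display.

\medskip
\noindent\textbf{Contribution.} We observe that the two terms of \cite{testa} need not be estimated separately. They measure the diagonal and off-diagonal parts of one rank-one matrix of norm $2$, so their sum is at least $2$. It is then enough to show that each edge costs at most $2$, in units of the Lipschitz constants, and the one-mode estimate gives this at once. Eigenpair expansions, division by eigenvalue gaps and higher-order terms all disappear from the argument. We obtain the deterministic and expected bounds \cite[Theorems 1 and 2]{testa} under fewer assumptions and with optimal coefficients.

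\section{Edge Perturbations of the Graph Laplacian}

We follow the notation of \cite{testa}. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Let $\bL$ be the Laplacian of an undirected graph with $N$ nodes and edge set $\mathcal{E}$. Fix any orthonormal eigenbasis $\mathbf{U}=[\bu_1,\dots,\bu_N]$, with $\bL\bu_i=\lambda_i\bu_i$.

The incidence vector $\ba_m$ of an edge $m$ has entries $1$ and $-1$ at the endpoints of $m$ and $0$ elsewhere, so $\|\ba_m\|^2=2$. Editing the edges of a set $\Ep$ produces the Laplacian
\begin{equation}\label{pert}
\tL=\bL+\DL,\qquad \DL=\sum_{m\in\Ep}\DL^{(m)},\qquad \DL^{(m)}=\phi_m\ba_m\ba_m^T,
\end{equation}
with $\phi_m=1$ for an insertion and $\phi_m=-1$ for a deletion. The quantities attached to edge $m$ are
\begin{equation}\label{terms}
\delta\lambda_{i,m}=(\ba_m^T\bu_i)^2,\qquad
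\dLam=\operatorname{diag}(\delta\lambda_{1,m},\dots,\delta\lambda_{N,m}),\qquad
q_m=\Big(\sum_{i=1}^N\sum_{j\ne i}(\bu_j^T\DL^{(m)}\bu_i)^2\Big)^{1/2}.
\end{equation}
In \cite{testa}, $q_m$ is written as $(\sum_i\|\mathbf{q}_{-i}^{(m)}\|^2)^{1/2}$, and these quantities arise from first-order corrections to the eigenpairs. Here \eqref{terms} serves only as a definition.

\section{Graph Convolutional Neural Networks}

A GCN layer with one filter maps a signal $\bx\in\mathbb{R}^N$ to
\begin{equation}\label{gcn}
\mathbf{y}=\sigma\big(\bH(\bL)\bx\big),\qquad \bH(\bL)=\sum_{i=1}^N h(\lambda_i)\bu_i\bu_i^T,
\end{equation}
where $\sigma$ acts entrywise and the real function $h$ is the frequency response. The filter $\bH(\tL)$ is defined in the same way from $\tL$. The filters $\sum_k h_k\bL^k$ of \cite{testa} are the case $h(\lambda)=\sum_k h_k\lambda^k$.

\section{Stability Bound}

The quantity to be controlled is the output distance
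\begin{equation}\label{dist}
\Dist=\big\|\sigma\big(\bH(\bL)\bx\big)-\sigma\big(\bH(\tL)\bx\big)\big\|.
\end{equation}
We make two assumptions, and we write $C=C_\sigma C_L$.
\begin{enumerate}[label=\textbf{H\arabic*.}]
\item \textbf{(Lipschitz filter)} $|h(b)-h(a)|\le C_L|b-a|$ whenever $a$ is an eigenvalue of $\bL$ and $b$ is an eigenvalue of $\tL$.
\item \textbf{(Lipschitz nonlinearity)} $|\sigma(b)-\sigma(a)|\le C_\sigma|b-a|$ for all real $a,b$.
\end{enumerate}
Theorem 1 of \cite{testa} requires the inequality in \textbf{H1} on the whole real line, and it has a third assumption, $|\Ep|\ll|\mathcal{E}|$. It states that, for $\|\bx\|=1$,
\begin{equation}\label{original}
\Dist\le C\sum_{m\in\Ep}\big(\|\dLam\|+Nq_m\big).
\end{equation}
We prove the following stronger statement.

\begin{theorem}\label{det}
Let $\|\bx\|=1$. Under \textbf{H1} and \textbf{H2}, for every set $\Ep$ of perturbed edges,
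\begin{equation}\label{main}
\Dist\;\le\;2C\,|\Ep|\;\le\;C\sum_{m\in\Ep}\big(\|\dLam\|+q_m\big).
\end{equation}
In particular, \eqref{original} holds.
\end{theorem}

\begin{proof}
Expand $\bu_i$ in any orthonormal eigenbasis $\{\tu_j\}$ of $\tL$, with eigenvalues $\widetilde\lambda_j$. Since $\bH(\bL)\bu_i=h(\lambda_i)\bu_i$ and $\DL\,\bu_i=\tL\bu_i-\lambda_i\bu_i$, assumption \textbf{H1} gives
\begin{equation}\label{mode}
\begin{split}
\big\|(\bH(\tL)-\bH(\bL))\bu_i\big\|^2
&=\sum_j\big(h(\widetilde\lambda_j)-h(\lambda_i)\big)^2(\tu_j^T\bu_i)^2\\
&\le C_L^2\sum_j(\widetilde\lambda_j-\lambda_i)^2(\tu_j^T\bu_i)^2
=C_L^2\,\|\DL\,\bu_i\|^2 .
\end{split}
\end{equation}
Write $\bx=\sum_i(\bx^T\bu_i)\bu_i$. By \textbf{H2}, \eqref{mode}, \eqref{pert} and the triangle inequality,
\begin{equation}\label{sum}
\Dist\le C\sum_i|\bx^T\bu_i|\,\|\DL\,\bu_i\|
\le \sqrt2\,C\sum_{m\in\Ep}\sum_i|\bx^T\bu_i|\,|\ba_m^T\bu_i| .
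\end{equation}
By Cauchy--Schwarz, each inner sum is at most $\|\bx\|\,\|\ba_m\|=\sqrt2$. This proves the first inequality in \eqref{main}.

For the second, let $\bb=\mathbf{U}^T\ba_m$. By \eqref{terms}, the diagonal part of $\bb\bb^T$ is $\dLam$, and its off-diagonal part $\mathbf{Q}$ satisfies $\|\mathbf{Q}\|\le\|\mathbf{Q}\|_F=q_m$. Hence
\begin{equation}\label{two}
2=\|\bb\|^2=\|\bb\bb^T\|\le\|\dLam\|+q_m ,
\end{equation}
and we sum over $m\in\Ep$.
\end{proof}

\noindent\textbf{Remarks.} The experiments in \cite{testa} use the Frobenius norm. Theorem~\ref{det} covers this reading of \eqref{original} too, because $\|\dLam\|\le\|\dLam\|_F$. Neither graph has to be connected or to have distinct eigenvalues. Our form of \textbf{H1} admits polynomial filters of every degree, with $C_L$ the maximum of $|h'|$ on an interval containing both spectra.

The middle term of \eqref{main} depends only on how many edges are perturbed. The finer bound \eqref{sum} also records which ones, and it too is computed from the eigenvectors of $\bL$ alone. For $\bx=\bu_i$ it equals $C\sum_m\sqrt{2\,\delta\lambda_{i,m}}$. Thus, if $\bu_i$ is nearly constant on each cluster, an edge inside a cluster contributes little, in agreement with the interpretation proposed in \cite{testa}. Applying Cauchy--Schwarz to the middle term of \eqref{sum} instead gives the known bound $C\|\DL\|_F$ of \cite{kittaneh,koke}, which also implies the first inequality in \eqref{main}.

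\section{Expected Stability Bound for Random Edge Perturbations}

Now let $\Ep$ be a fixed set of candidate edges, each with a fixed sign $\phi_m$. Let $Z_m\in\{0,1\}$ indicate that edge $m$ is actually perturbed, so that $\DL=\sum_{m\in\Ep}Z_m\DL^{(m)}$, and put $p_m=P\{Z_m=1\}$. The $Z_m$ may have any joint distribution.

\begin{theorem}\label{stoc}
Assume \textbf{H2}, and assume \textbf{H1} for every realization of $\tL$. Then
\begin{equation}\label{expected}
\mathbb{E}\Big[\max_{\|\bx\|=1}\Dist\Big]\;\le\;2C\sum_{m\in\Ep}p_m\;\le\;C\sum_{m\in\Ep}p_m\big(\|\dLam\|+q_m\big).
\end{equation}
In particular, \cite[Theorem 2]{testa}, which has $Nq_m$ in place of $q_m$, holds.
\end{theorem}

\begin{proof}
In each realization, Theorem~\ref{det} gives $\Dist\le2C\sum_m Z_m$ for all unit vectors $\bx$. Take the maximum over $\bx$ and then the expectation, and apply \eqref{two} to each term.
\end{proof}

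The paper \cite{testa} also records a tail inequality, conditional on the hypotheses of a textbook concentration theorem. That is a separate statement, which we neither use nor reprove.

\section{Tightness Results}

We test the bounds on examples that can be computed exactly. Take $h(t)=\sigma(t)=t$, so that $C=1$. Perturb one edge $m$ and let $\bx=\ba_m/\sqrt2$. On every graph,
\begin{equation}\label{equality}
\Dist=\|\ba_m\ba_m^T\bx\|=2 .
\end{equation}
The first inequalities in \eqref{main} and \eqref{expected} are therefore attained when $|\Ep|=1$.

\subsection{Optimality of the coefficients}

\begin{theorem}\label{sharp}
Let $\alpha,\beta\ge0$ be absolute constants such that
\[
\Dist\le C\sum_{m\in\Ep}\big(\alpha\|\dLam\|+\beta q_m\big)
\]
whenever the assumptions of Theorem~\ref{det} hold. Then $\alpha\ge1$ and $\beta\ge1$. This remains true if the inequality is required only for a single insertion into a large connected graph, or with $\|\dLam\|_F$ in place of $\|\dLam\|$.
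\end{theorem}

\begin{proof}
Take a connected graph of any size having two leaves with a common neighbor, and let $m$ join these leaves. Then $\bL\ba_m=\ba_m$, so we may choose an eigenbasis containing $\ba_m/\sqrt2$. In this basis $q_m=0$ and $\|\dLam\|=\|\dLam\|_F=2$. By \eqref{equality}, $\alpha\ge1$.

Next take the path on $N\ge3$ nodes, and let $m$ join its ends. The eigenvalues of the path are $\lambda_{k+1}=4\sin^2(\pi k/2N)$ for $0\le k<N$. Its eigenvectors are the constant vector $u_1(v)=1/\sqrt N$ and
\begin{equation}\label{path}
u_{k+1}(v)=\sqrt{2/N}\,\cos\big(\pi k(v-\tfrac12)/N\big),\qquad 1\le k<N,\quad 1\le v\le N .
\end{equation}
Thus $\delta\lambda_{i,m}\le8/N$ for every $i$. Since $\sum_i\delta\lambda_{i,m}=2$, we get $\|\dLam\|_F^2\le16/N$. Also $q_m^2=\|\ba_m\ba_m^T\|_F^2-\|\dLam\|_F^2$ lies between $4-16/N$ and $4$. By \eqref{equality}, $2\le4\alpha/\sqrt N+2\beta$. Letting $N\to\infty$ gives $\beta\ge1$.
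\end{proof}

\subsection{Comparison with first-order analysis}

The path example lies in the regime of \cite{testa}: the eigenvalues of $\bL$ are distinct, and one edge is added to $N-1$ existing ones. The true distance is $2$. As $N$ grows, the right-hand side of \eqref{main} tends to $2$, while that of \eqref{original} is asymptotic to $2N$.

The same example shows that perturbing few edges does not by itself make the first-order formulas accurate. By \eqref{path}, the first-order value of the second smallest eigenvalue of $\tL$ is
\[
\lambda_2+\delta\lambda_{2,m}=4\sin^2\frac{\pi}{2N}+\frac8N\cos^2\frac{\pi}{2N}\sim\frac8N .
\]
The perturbed graph is a cycle, so the true value is $4\sin^2(\pi/N)\sim4\pi^2/N^2$. The neglected remainder is therefore asymptotically as large as the first-order correction itself. An exact proof through those formulas would have to control such remainders, and \eqref{mode} has none.

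\section{Conclusions}

We proved the deterministic and expected stability bounds of \cite{testa} from two facts: each perturbed edge costs at most $2C$, and the two spectral terms of an edge add up to at least $2$. The argument involves no approximation of the perturbed eigenpairs. It removes the small perturbation assumption, the need for distinct eigenvalues and the factor $N$, and the coefficients that remain are optimal.

\end{document}
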